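\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}

\title{From variable energy regularization to total variation:\\
adaptive finite element methods for\\ linear tracking and inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear tracking problems in dimension $n\ge2$ whose quadratic
gradient penalty carries a variable parameter $\varrho(x)$, a power of the
local mesh size. Suppose that the adjoint of the observation operator is
smoothing and that the power is suitably chosen. We prove that an adaptive
Galerkin scheme with maximum marking then minimizes, up to a constant factor,
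in every step and for all data, a Tikhonov functional with a $W^{1,q}$
penalty, $q<2$. In the plane, $\varrho=h^2$ gives the total variation.
Neither injectivity nor stability of the operator is needed.
For smoothing order $a>n/2-1$, noise level $\delta$, and solutions of bounded
variation, a variant with smaller steps meets a discrepancy principle on
$O(\delta^{-n/(1+a)}|\log\delta|^3)$ elements. By the choice of its
parameters, the total variation as $\delta\to0$ can be kept arbitrarily close
to the minimal one. Under a matching lower bound for the operator, the error
is order optimal, and so is the number of elements up to the logarithm.
For the distributed control of the Poisson equation, where there is no
smoothing, the main estimate holds for bounded targets up to a logarithm.
All results concern conforming Galerkin schemes and count elements, not
operations.
\end{abstract}

\noindent\textbf{MSC:} 49M41, 65J20, 65N30, 65N50

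\section{Introduction}

A regularization parameter that varies in space promises two things at once:
the optimality system stays linear, and jumps are not smeared out. Spatially
adapted parameters are common in imaging, see, e.g., \cite{DHR}. For optimal
control, Langer, L\"oscher, Steinbach and Yang \cite{LLSY} let the finite
element mesh choose the parameter. Given a target $\overline u$, they minimize
\begin{equation}\label{model}
 \|u-\overline u\|_{L^2(\Omega)}^2
 +\min\Big\{\int_\Omega\varrho\,|\sigma|^2\,dx:\ -\operatorname{div}\sigma=z\Big\}
\end{equation}
subject to $-\Delta u=z$, $u\in H^1_0(\Omega)$, where $\varrho=h_\tau^2$ on an
element $\tau$ of size $h_\tau$. The second term is their variable energy norm
of the control $z$, written in dual form. They estimate the tracking error on
a given mesh, and they refine where this error is largest. For discontinuous
targets and $N$ elements they observe the rates $N^{-1/2}$ for $n=2$ and
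$N^{-1/4}$ for $n=3$, which they support by a heuristic count. Variable
parameters are also part of their later framework \cite{LLSY2}, and Power and
Pryer \cite{PP} adapt a local parameter and the mesh by a posteriori estimates.

Two questions remain. The functional \eqref{model} changes with the mesh, so
which problem does the adaptive loop solve? And does the method still work
when only $Fu$ is observed, with an ill-posed operator $F$, so that $\varrho$
has to act as a true regularization?

Our answer starts from H\"older's inequality,
\begin{equation}\label{holder}
 \|\sigma\|_{L^q(\Omega)}^2\le W^{2/s}\int_\Omega\varrho\,|\sigma|^2\,dx,
 \qquad W:=\int_\Omega\varrho^{-s/2}\,dx,\qquad \frac1s=\frac1q-\frac12 .
\end{equation}
For $\varrho=h_\tau^2$ and $s=n$, the integral $W$ is the number of elements.
On any mesh with $N$ elements, the functional
$\|Fu-y\|^2+\int\varrho\,|\nabla u|^2$ therefore dominates
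\begin{equation}\label{tikh}
 \|Fu-y\|^2+N^{-2/n}\,\|\nabla u\|_{L^q(\Omega)}^2,\qquad q=\frac{2n}{n+2}.
\end{equation}
On uniform meshes one obtains the same expression with $q=2$. Our main result,
Theorem~\ref{thm:main}, shows that adaptivity attains the lower bound. If
$F^*$ maps into $H^a(\Omega)$ for some $a>0$, then every iterate of a loop
with maximum marking minimizes \eqref{tikh} up to a constant factor. The
indicator is that of \cite{LLSY}, transferred to general $F$, plus the local
regularization term. Thus adaptivity replaces the quadratic penalty by a
sparsity promoting one, which for $n=2$ is the total variation. Other powers
of $h_\tau$ give the total variation in any dimension, provided that
$a>n/2-1$. Under this condition we also show how to bring the constant in
front of the total variation close to one, and we bound the number of elements
in terms of the noise level. For \eqref{model} we prove the observed rates for
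the Galerkin scheme of \cite{LLSY}. We do not cover marking by the solution of
their fully discrete saddle point system.

Several ingredients are known. Writing the total variation as a minimum of
weighted quadratic forms is classical \cite{CL}, and Neubauer \cite{Neu}
combined such weights with adaptive grids. Ene and Vladu \cite{EV} analyzed
monotone reweighting for finite-dimensional $\ell_1$ regression; the weight
update and the telescoping argument in Section~\ref{sec:sharp} follow their
idea. Bounds in terms of a $K$-functional are familiar for greedy algorithms
\cite{BCDD}, and near-minimizers for $F=I$ and $n=2$ were constructed from
adaptive partitions in \cite{CDPX}. Li \cite{Li} proved rate optimality of
maximum marking for the Poisson equation. Our
Lemmas~\ref{lem:rm} and \ref{lem:count} adapt his use of the
Rademacher--Menshov decomposition and his way of counting marked elements.
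For inverse problems, a posteriori estimates that preserve regularization
properties are given in \cite{CKW}. Locally refined meshes for total variation
minimization \cite{AV} are studied in \cite{AHL,BTW}. To our knowledge, the
size of adaptively generated meshes for total variation regularization with a
general operator has not been bounded before.

Section~\ref{sec:setting} introduces the problem and the adaptive scheme.
Section~\ref{sec:reg} bounds the regularization error on a single mesh, and
Section~\ref{sec:main} proves the main result. Section~\ref{sec:appl} treats
distributed control, the sharp constant, and convergence rates for inverse
problems. Section~\ref{sec:concl} lists what remains open.

\section{Tracking problems with variable energy\\ regularization}
\label{sec:setting}

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded polyhedral Lipschitz
domain, let $Y$ be a real Hilbert space, and let $y\in Y$. We assume that
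$F:L^2(\Omega)\to Y$ is linear and bounded, and that, for some $a\ge0$,
\begin{equation}\label{smooth}
 \|F^*r\|_{H^a(\Omega)}\le c_F\,\|r\|_Y\quad\mbox{for all }r\in Y .
\end{equation}
We fix exponents $q,s,m,t$ with
\begin{equation}\label{exps}
\begin{gathered}
 1\le q<2,\qquad \frac1s=\frac1q-\frac12,\qquad
 \max\Big\{1,\frac ns\Big\}\le m\le1+a,\\
 \frac1t=\min\Big\{\frac12,\ \frac12+\frac1n-\frac1s\Big\}.
\end{gathered}
\end{equation}
Then $H^a\subset L^t$ and $W^{1,q}\subset L^{t'}$, where primes denote
conjugate exponents. In particular, $F$ extends to $L^{t'}(\Omega)$. Note that
$t=2$ if $m=1$, and $t=n$ if $q=1$.

For $q>1$ let $X_q=W^{1,q}_0(\Omega)$ and $|v|_q=\|\nabla v\|_{L^q(\Omega)}$.
Let $X_1=BV(\Omega)$, and let $|v|_1$ be the total variation of the extension
of $v$ by zero. Every $v\in X_q$ is the $L^{t'}$ limit of functions
$v_j\in C_0^\infty(\Omega)$ with $|v_j|_q\to|v|_q$.

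We use conforming meshes generated by bisection from an initial mesh $\T_0$
that satisfies the matching condition of \cite{Ste}. They are uniformly shape
regular. There are $2^\nu\#\T_0$ simplices of generation $\nu$, and their size
$h_\tau=|\tau|^{1/n}$ is equivalent to $2^{-\nu/n}$. The union of the elements
touching $\tau$ is denoted by $\omega_\tau$. If $\T$ arises from $\T_0$ by
bisecting the simplices of a set $\M$ one after another, each time with
conforming completion, then
\begin{equation}\label{closure}
 \sum_{\tau\in\T}h_\tau^{-\gamma}\le
 c\,\Big(1+\sum_{\tau\in\M}h_\tau^{-\gamma}\Big)
 \quad\mbox{for fixed }\gamma\ge0 .
\end{equation}
For $\gamma=0$ this is the closure estimate of \cite{BDD} and
\cite[Theorem~6.1]{Ste}. For $\gamma>0$ we use
\cite[Theorems~5.1 and 5.2]{Ste}: a simplex $\tau'$ created for the bisection
of $\tau$ has a generation at most one higher than that of $\tau$, and
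$\dist(\tau,\tau')\le c\,h_{\tau'}$. So boundedly many simplices of each
generation are created, and a geometric series gives \eqref{closure}.

Let $d=\max\{1,\lceil a\rceil\}$, and let $P_d$ be the polynomials of degree at
most $d$. Let $V(\tau)$ consist of the continuous functions that vanish outside
$\tau$ and are affine on the simplices obtained from $\tau$ by $b_0$ uniform
bisections. By density on the reference simplex, we can fix $b_0=b_0(n,d)$
such that for each $\pi\in P_d$ there is $\varphi\in V(\tau)$ with
\begin{equation}\label{bubble}
 \langle\pi,\varphi\rangle_{L^2(\tau)}=\|\pi\|_{L^2(\tau)},\qquad
 \|\varphi\|_{L^2(\tau)}+h_\tau\|\nabla\varphi\|_{L^2(\tau)}\le c .
\end{equation}
Let $b\ge b_0$. To \emph{refine} $\tau$ means to bisect it uniformly $b$ times.
By $\widehat\T$ we denote the coarsest conforming mesh in which all elements
of $\T$ are refined. By \eqref{closure}, $\#\widehat\T\le c\,2^b\,\#\T$.

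The adaptive scheme starts from $\T_0$. Given $\T_k$, with $N_k$ elements, put
\[
 \varrho_k|_\tau=h_\tau^{2m},\qquad w_\tau=h_\tau^{n-ms},\qquad
 W_k=\int_\Omega\varrho_k^{-s/2}\,dx=\sum_{\tau\in\T_k}w_\tau .
\]
H\"older's inequality gives
\begin{equation}\label{NW}
 N_k\le c\,W_k^{n/(ms)},\qquad\mbox{and}\qquad N_k=W_k\quad\mbox{if }m=n/s .
\end{equation}
Let $V_k\subset H^1_0(\Omega)$ be the space of continuous piecewise linear
functions on $\T_k$ if $m=1$, and on $\widehat\T_k$ if $m>1$. Let $Z$ be either
$\{0\}$ or the space of all divergence-free fields in $L^2(\Omega)^n$. We solve
\begin{equation}\label{discrete}
 J_k=\min_{v\in V_k,\ \zeta\in Z}\Big[\,\|Fv-y\|_Y^2
 +\int_\Omega\varrho_k\,|\nabla v+\zeta|^2\,dx\Big].
\end{equation}
For $Z=\{0\}$, which is our main case, this is one symmetric positive definite
linear system. For the second choice of $Z$, $F=I$ and $m=1$, it is the
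Galerkin scheme \cite[(4.2)]{LLSY} for \eqref{model}. With the unique
minimizer $(u_k,\zeta_k)$ we write
\[
 \sigma_k=\nabla u_k+\zeta_k,\qquad r_k=y-Fu_k,\qquad g_k=F^*r_k .
\]
Using the scaled norm
$\|g\|_\tau=|\tau|^{1/2-1/t}\|g\|_{L^t(\tau)}\ge\|g\|_{L^2(\tau)}$, we define
\begin{equation}\label{indicator}
 e_{k,\tau}^2=h_\tau^{2-2m}\|g_k\|_\tau^2+\int_\tau\varrho_k|\sigma_k|^2\,dx,
 \qquad \eta_{k,\tau}=\frac{e_{k,\tau}}{\sqrt{w_\tau}},\qquad
 \mu_k=\max_{\tau\in\T_k}\eta_{k,\tau}.
\end{equation}
For a fixed $\theta\in(0,1]$ we mark
$\M_k=\{\tau\in\T_k:\eta_{k,\tau}\ge\theta\mu_k\}$. The mesh $\T_{k+1}$ is the
coarsest conforming mesh in which all marked elements are refined.

Unless stated otherwise, $c$ denotes positive constants that depend only on
$\T_0$, $a$, $c_F$, $q$, $m$, $b$ and $\theta$. They do not depend on $y$, on
$k$, or on any other property of $F$.

\section{Regularization error estimates}
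\label{sec:reg}

The optimality condition of \eqref{discrete} reads
\begin{equation}\label{euler}
 \langle g_k,v\rangle_{L^2(\Omega)}
 =\langle\varrho_k\sigma_k,\nabla v+\zeta\rangle_{L^2(\Omega)}
 \quad\mbox{for all }v\in V_k,\ \zeta\in Z .
\end{equation}
The first lemma holds for any increasing spaces $V_k$ and any pointwise
nonincreasing parameters $\varrho_k$.

\begin{lemma}\label{lem:mono}
We have $J_k=\langle r_k,y\rangle_Y\le\|y\|_Y^2$ and, for $j\le k$,
\begin{equation}\label{mono}
 J_j-J_k=\|r_j-r_k\|_Y^2+\int_\Omega\varrho_k|\sigma_j-\sigma_k|^2\,dx
 +\int_\Omega(\varrho_j-\varrho_k)|\sigma_j|^2\,dx .
\end{equation}
\end{lemma}

\begin{proof}
Testing \eqref{euler} with $(u_k,\zeta_k)$ gives the first identity, and
$(0,0)$ is admissible in \eqref{discrete}. The pair $(u_j,\zeta_j)$ is
admissible in step $k$, with the value
$J_j-\int(\varrho_j-\varrho_k)|\sigma_j|^2$. Expanding the quadratic functional
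at its minimizer gives \eqref{mono}.
\end{proof}

Next we introduce the seminorms
\[
 \osc(g,\tau)=\min_{\pi\in P_d}\|g-\pi\|_\tau,\qquad
 o_\tau(r)=h_\tau^{1-m}\osc(F^*r,\tau).
\]
The embedding $H^a\subset L^t$ and the Bramble--Hilbert lemma \cite{DS} give
$\osc(g,\tau)\le c\,h_\tau^a|g|_{H^a(\tau)}$, with the Slobodeckij seminorm for
fractional $a$. Hence, for every family of nonoverlapping simplices,
\begin{equation}\label{oscsum}
 \sum_\tau h_\tau^{-2(1+a-m)}\,o_\tau(r)^2\le c\,\|r\|_Y^2 .
\end{equation}

\begin{lemma}\label{lem:local}
If $\langle g,\varphi\rangle_{L^2(\tau)}
=\langle\phi,\nabla\varphi\rangle_{L^2(\tau)}$ for all $\varphi\in V(\tau)$,
then
\[
 \|g\|_\tau\le c\,\big(\osc(g,\tau)+h_\tau^{-1}\|\phi\|_{L^2(\tau)}\big),
\]
where $c$ does not depend on $b$.
\end{lemma}

\begin{proof}
Let $\pi$ realize $\osc(g,\tau)$, and take $\varphi$ from \eqref{bubble}. Then
\[
 \|\pi\|_{L^2(\tau)}=\langle\pi-g,\varphi\rangle_{L^2(\tau)}
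 +\langle\phi,\nabla\varphi\rangle_{L^2(\tau)}
 \le c\,\big(\osc(g,\tau)+h_\tau^{-1}\|\phi\|_{L^2(\tau)}\big),
\]
and $\|\pi\|_\tau\le c\,\|\pi\|_{L^2(\tau)}$.
\end{proof}

For $m>1$ we have $V(\tau)\subset V_k$ for all $\tau\in\T_k$, and
Lemma~\ref{lem:local} yields
\begin{equation}\label{eff}
 e_{k,\tau}^2\le c\,\Big(o_\tau(r_k)^2+\int_\tau\varrho_k|\sigma_k|^2\,dx\Big).
\end{equation}
Together with \eqref{oscsum} this shows
\begin{equation}\label{total}
 \sum_{\tau\in\T_k}e_{k,\tau}^2\le c\,J_k .
\end{equation}
For $m=1$, \eqref{total} follows directly from
$\|g_k\|_{L^2(\Omega)}\le c\,\|r_k\|_Y$.

The following estimate takes the place of reliability. It uses no lower bound
for $F$.

\begin{lemma}\label{lem:rel}
If $J_k>0$, then every $v\in X_q$ satisfies
\[
 \sqrt{J_k}\le\|Fv-y\|_Y+c\,\big(\mu_k^2/J_k\big)^{1/s}\,|v|_q .
\]
\end{lemma}

\begin{proof}
By approximation we may take $v\in C_0^\infty(\Omega)$. Let $\Pi v\in V_k$ be
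the Scott--Zhang interpolant on $\T_k$ \cite{SZ}, and put
$v_\tau=\|\nabla v\|_{L^q(\omega_\tau)}$. The local $W^{1,q}$ estimates for
$\Pi$, the Sobolev embedding on $\tau$, and an inverse inequality give
\[
 \|v-\Pi v\|_{L^{t'}(\tau)}\le c\,h_\tau^{1+n/t'-n/q}\,v_\tau,\qquad
 \|\nabla\Pi v\|_{L^2(\tau)}\le c\,h_\tau^{-n/s}\,v_\tau .
\]
Using \eqref{euler} for $\Pi v$, we obtain
\begin{align*}
 \langle g_k,v\rangle_{L^2(\Omega)}
 &=\langle g_k,v-\Pi v\rangle_{L^2(\Omega)}
 +\langle\varrho_k\sigma_k,\nabla\Pi v\rangle_{L^2(\Omega)}\\
 &\le c\sum_{\tau\in\T_k}h_\tau^{m-n/s}e_{k,\tau}\,v_\tau
 =c\sum_{\tau\in\T_k}\eta_{k,\tau}^{2/s}\,e_{k,\tau}^{1-2/s}\,v_\tau .
\end{align*}
Since $1-2/s=2/q'$, H\"older's inequality and \eqref{total} bound the last sum
by $c\,\mu_k^{2/s}J_k^{1/2-1/s}|v|_q$. By Lemma~\ref{lem:mono},
\begin{equation}\label{split}
 J_k=\langle r_k,y-Fv\rangle_Y+\langle g_k,v\rangle_{L^2(\Omega)}
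 \le\sqrt{J_k}\,\|Fv-y\|_Y+\langle g_k,v\rangle_{L^2(\Omega)},
\end{equation}
and it remains to divide by $\sqrt{J_k}$.
\end{proof}

\section{Estimates for the adaptive scheme}
\label{sec:main}

Lemma~\ref{lem:rel} says that $\mu_k$ is large as long as $J_k$ is far from
optimal. We now show that large indicators cannot be marked too often. The
first two lemmas do not depend on how the sets $\M_i$ are chosen.

\begin{lemma}\label{lem:marked}
For every $i$,
\[
 \sum_{\tau\in\M_i}e_{i,\tau}^2\le
 c\,\Big(J_i-J_{i+1}+\sum_{\tau\in\M_i}o_\tau(r_i)^2\Big).
\]
\end{lemma}

\begin{proof}
On marked elements $\varrho_{i+1}\le2^{-2m/n}\varrho_i$, so \eqref{mono} gives
\[
 \sum_{\tau\in\M_i}\int_\tau\varrho_i|\sigma_i|^2\,dx\le c\,(J_i-J_{i+1}).
\]
For $m>1$ we conclude by \eqref{eff}. For $m=1$ and $\tau\in\M_i$ we have
$V(\tau)\subset V_{i+1}$. Lemma~\ref{lem:local}, applied to $g_{i+1}$, and the
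triangle inequality show that $\|g_i\|_{L^2(\tau)}$ is at most a constant times
\[
 o_\tau(r_i)+\|g_i-g_{i+1}\|_{L^2(\tau)}
 +\|\varrho_i^{1/2}\sigma_i\|_{L^2(\tau)}
 +\|\varrho_{i+1}^{1/2}(\sigma_i-\sigma_{i+1})\|_{L^2(\tau)} .
\]
We square, sum over $\M_i$, and use \eqref{smooth} and \eqref{mono}.
\end{proof}

The oscillation terms involve a different residual in each step, so
\eqref{oscsum} cannot be applied directly. We set
\[
 \Lambda(L)=\sum_{\nu=0}^L(1+\nu)^2\,2^{-2\nu(1+a-m)/n}.
\]
Then $1\le\Lambda(L)\le c$ if $m<1+a$, and $\Lambda(L)\le(1+L)^3$ if $m=1+a$.

\begin{lemma}\label{lem:rm}
If all simplices marked in the steps $j,\dots,k$ have generation at most $L$,
then
\[
 \sum_{i=j}^k\sum_{\tau\in\M_i}o_\tau(r_i)^2\le c\,\Lambda(L)\,J_j .
\]
\end{lemma}

\begin{proof}
Fix a generation $\nu$. Let $i_0<\dots<i_P$ be those steps between $j$ and $k$
in which a simplex of this generation is marked. No simplex is marked twice,
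so $P<2^B$ for an integer $B\le c\,(1+\nu)$. For $0\le l<B$ consider the
differences
\[
 \Delta_{l,p}=r_{i_{(p+1)2^l}}-r_{i_{p2^l}},\qquad p\ge0,\quad(p+1)2^l\le P .
\]
By \eqref{mono}, $\sum_p\|\Delta_{l,p}\|_Y^2\le J_j$ for each $l$, and also
$\|r_{i_0}\|_Y^2\le J_j$. By binary expansion of the index, each of the
residuals $r_{i_0},\dots,r_{i_P}$ is the sum of $r_{i_0}$ and at most one
$\Delta_{l,p}$ for each $l$. If $\tau$ has generation $\nu$ and is marked in
step $i$, it follows that
\[
 o_\tau(r_i)^2\le(B+1)\Big(o_\tau(r_{i_0})^2
 +\sum_{l,p}o_\tau(\Delta_{l,p})^2\Big).
\]
The right-hand side no longer depends on $i$. By \eqref{oscsum}, its sum over
generation $\nu$ is at most $c\,(B+1)^2\,2^{-2\nu(1+a-m)/n}J_j$. We sum over
$\nu\le L$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\delta\ge0$, $E_i=\sqrt{J_i}-\delta$, and $E_k>0$. If $x_i\ge0$ and
$\sum_{i=j}^kx_i\le\Lambda J_j$ for all $j\le k$, then
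\[
 \sum_{i=0}^k\frac{x_i}{J_iE_i^s}\le6\,\Lambda\,E_k^{-s}.
\]
\end{lemma}

\begin{proof}
For $l\ge0$ consider the indices $i\le k$ with $4^lJ_k\le J_i<4^{l+1}J_k$.
They satisfy $E_i\ge2^lE_k$, and their $x_i$ add up to at most
$4^{l+1}\Lambda J_k$. So they contribute at most $4\Lambda\,2^{-ls}E_k^{-s}$,
and $s\ge2$.
\end{proof}

These lemmas lead to our main result.

\begin{theorem}\label{thm:main}
Assume \eqref{smooth} and \eqref{exps}. Let $\alpha_k=W_k^{-2/s}$, and let
$L_k$ be the highest generation in $\T_k$. For all $y\in Y$, $k\ge0$ and
$v\in X_q$,
\begin{equation}\label{main}
 \|Fu_k-y\|_Y^2+\alpha_k\|\sigma_k\|_{L^q(\Omega)}^2\le J_k\le
 \Big(\|Fv-y\|_Y+c\,\Lambda(L_k)^{1/s}\sqrt{\alpha_{k+1}}\;|v|_q\Big)^2 .
\end{equation}
In particular, if $Z=\{0\}$ and $m<1+a$, then
\begin{equation}\label{equiv}
 \|Fu_k-y\|_Y^2+\alpha_k|u_k|_q^2\le J_k\le
 c\inf_{v\in X_q}\Big[\|Fv-y\|_Y^2+\alpha_k|v|_q^2\Big].
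\end{equation}
\end{theorem}

\begin{proof}
The first inequality is \eqref{holder}. For the second, put
$\delta=\|Fv-y\|_Y$, $R=|v|_q$ and $E_i=\sqrt{J_i}-\delta$. We may assume
$E_k>0$, so that $E_i>0$ for all $i\le k$. Let
$x_i=\sum_{\tau\in\M_i}e_{i,\tau}^2$ and $\Lambda=\Lambda(L_k)$.
Lemmas~\ref{lem:marked} and \ref{lem:rm} give
\begin{equation}\label{budget}
 \sum_{i=j}^kx_i\le c\,\Lambda\,J_j\quad\mbox{for all }j\le k .
\end{equation}
By the marking rule and Lemma~\ref{lem:rel},
\[
 \sum_{\tau\in\M_i}w_\tau\le\frac{x_i}{\theta^2\mu_i^2}
 \le c\,R^s\,\frac{x_i}{J_iE_i^s}.
\]
We apply \eqref{closure} with $\gamma=ms-n$ and Lemma~\ref{lem:count}, and find
\[
 W_{k+1}\le c\,\big(1+\Lambda\,(R/E_k)^s\big).
\]
Since $E_k\le\|y\|_Y-\delta\le\|Fv\|_Y\le c\,R$, the summand $1$ can be
dropped. Solving for $E_k$ proves \eqref{main}. Finally,
$\alpha_{k+1}\le\alpha_k$ gives \eqref{equiv}.
\end{proof}

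For $a>0$, $m=1$ and $q=2n/(n+2)$, the functional in \eqref{equiv} is
\eqref{tikh}. The theorem also contains a strong form of instance optimality.
Under the assumptions of \eqref{equiv}, it follows from \eqref{holder} that
\[
 J_k\le c\inf_{v\in H^1_0(\Omega)}\Big[\|Fv-y\|_Y^2
 +\int_\Omega\varrho\,|\nabla v|^2\,dx\Big]
\]
for every measurable $\varrho>0$ with $\int\varrho^{-s/2}\le W_k$. If $m=n/s$,
this includes the parameters $\varrho|_\tau=|\tau|^{2m/n}$ of all partitions
into at most $N_k$ cells, whatever their shape.

The scheme has no regularization parameter left to choose. It only has to be
stopped. For a fixed $\kappa>1$ we use the discrepancy principle in the form
\begin{equation}\label{stop}
 \mbox{stop at the first $k$ with }J_k\le\kappa^2\delta^2 .
\end{equation}

\begin{theorem}\label{thm:disc}
Assume \eqref{smooth}, \eqref{exps}, $Z=\{0\}$ and $m<1+a$. Let
$u^\dagger\in X_q$ satisfy $|u^\dagger|_q\le R$ and
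$\|Fu^\dagger-y\|_Y\le\delta$, where $0<\delta\le R$. Then the scheme stops,
and, with $c$ depending also on $\kappa$,
\[
 \|Fu_k-y\|_Y\le\kappa\delta,\qquad|u_k|_q\le c\,R,\qquad
 N_k\le c\,(R/\delta)^{n/m}.
\]
\end{theorem}

\begin{proof}
As long as $\sqrt{J_i}>\kappa\delta$, the estimate \eqref{main} gives
\[
 (\kappa-1)\,\delta<(1-1/\kappa)\sqrt{J_i}\le c\,W_{i+1}^{-1/s}R .
\]
By \eqref{NW} we have $N_{i+1}\le c\,(R/\delta)^{n/m}$. Since $N_i$ increases
strictly, the scheme stops. For $k\ge1$ we take $i=k-1$ and obtain
$|u_k|_q\le W_k^{1/s}\sqrt{J_{k-1}}\le c\,R$. For $k=0$ we have
$|u_0|_q\le c\,\kappa\delta$.
\end{proof}

\section{Applications}
\label{sec:appl}

\subsection{Distributed control of the Poisson equation}

Let $F=I$, $Y=L^2(\Omega)$, $y=\overline u$, $a=0$, $m=1$ and $q=2n/(n+2)$,
with either choice of $Z$. Then $s=n$, $w_\tau=1$, and $\eta_{k,\tau}^2$ is the
contribution of $\tau$ to the cost functional.

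Here the factor $\Lambda(L_k)$ in \eqref{main} cannot be replaced by a
constant. Indeed, let $\psi\in C_0^\infty(\mathbb R^n)$, $x_0\in\Omega$ and
$\overline u=\lambda^{-n/2}\psi((\cdot-x_0)/\lambda)$. Then
$\|\overline u\|_{L^2(\Omega)}$ and $|\overline u|_q$ do not depend on small
$\lambda$, while $\overline u$ tends weakly to zero as $\lambda\to0$. None of
the finitely many meshes with at most $N$ elements approximates $\overline u$
in this limit. For bounded targets the loss is only logarithmic, and for the
benchmarks of \cite{LLSY} there is none.

\begin{theorem}\label{thm:control}
\textup{(i)} Let $\overline u\in L^\infty(\Omega)$ and
$\beta_k=\log(2N_k)/N_k$. For all $v\in X_q$,
\[
 \sqrt{J_k}\le\|v-\overline u\|_{L^2(\Omega)}+c\,\beta_k^{1/n}|v|_q
 +N_k^{-1}\|\overline u\|_{L^\infty(\Omega)} .
\]
If also $\overline u\in BV(\Omega)$, then $J_k\le c\,\beta_k^{1/(n-1)}$, with
$c$ depending on $\overline u$.

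\textup{(ii)} Let $\overline u$ be the characteristic function of a Lipschitz
domain $D$ with $\overline D\subset\Omega$. Replace the indicator by
$\eta_{k,\tau}=\|u_k-\overline u\|_{L^2(\tau)}$, as in \textup{\cite{LLSY}}.
Then, with $c$ depending on $D$,
\[
 c^{-1}N_k^{-1/(n-1)}\le\|u_k-\overline u\|_{L^2(\Omega)}^2\le J_k
 \le c\,N_k^{-1/(n-1)} .
\]
\end{theorem}

\begin{proof}
For $\tau\in\T_i$ and $j\le i$, the functions $u_i$ and $u_j$ are affine on
$\tau$. Hence $o_\tau(r_i)=\osc(\overline u,\tau)=\osc(r_j,\tau)$.

(i) Put $N=N_{k+1}$. We may assume $J_k>N^{-2}\|\overline u\|_{L^\infty}^2$.
Consider the simplices marked in the steps $j,\dots,k$. Those of one
generation contribute at most $\|r_j\|_Y^2\le J_j$ to the sum of the squared
oscillations. Those of generation above $3\log_2N$ are at most $N$ in number,
and each contributes at most $c\,N^{-3}\|\overline u\|_{L^\infty}^2$. By
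Lemma~\ref{lem:marked}, \eqref{budget} holds with $\Lambda=\log(2N)$. The rest
of the proof of Theorem~\ref{thm:main} gives the first claim, since
$\beta_{k+1}\le\beta_k$.

If $\overline u\in BV(\Omega)$, we mollify it at a scale $h\le1$ and cut it off
in a boundary strip of width $h$. The result $v$ satisfies
$\|v-\overline u\|_{L^2}^2\le c\,h$, $\|\nabla v\|_{L^1}\le c$ and
$\|\nabla v\|_{L^\infty}\le c/h$. So $|v|_q\le c\,h^{1/n-1/2}$, and we choose
$h=\beta_k^{1/(n-1)}$.

(ii) We first show that, for $v\in V_k$ and every $\tau\in\T_k$ that meets
$\partial D$,
\begin{equation}\label{jump}
 \|v-\overline u\|_{L^2(\omega_\tau)}\ge c\,h_\tau^{n/2}.
\end{equation}
We may assume that the left-hand side is at most $h_\tau^{n/2}$. Then inverse
inequalities give $|\nabla v|\le c/h_\tau$ on $\omega_\tau$. So there is a ball
in $\omega_\tau$, centered on $\partial D$ and of radius equivalent to
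$h_\tau$, on which $v$ varies by at most $1/2$. Both $D$ and its complement
fill a fixed part of this ball, and $|v-\overline u|\ge1/4$ on one of these two
parts. This proves \eqref{jump}.

The elements that meet $\partial D$ cover it, so they satisfy
$\sum h_\tau^{n-1}\ge c$. By H\"older's inequality,
$\sum h_\tau^n\ge c\,N_k^{-1/(n-1)}$. With \eqref{jump} this gives the lower
bound.

Let $H_j$ be the largest size of an element of $\T_j$ that meets $\partial D$.
By \eqref{jump}, $H_j\le c\,\mu_j^{2/n}$. The nodal interpolant of
$\overline u$ is exact on all other elements, and the
$\lambda$-neighborhood of $\partial D$ has volume at most $c\lambda$. Inserting
this interpolant in \eqref{discrete} gives $J_j\le c\,H_j$. A simplex that is
marked in a step $i\ge j$ and has nonzero oscillation meets $\partial D$, and
its size is at most $H_j$. The squared oscillations of generation $\nu$ add up
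to at most $c\,2^{-\nu/n}$, so their total is at most $c\,H_j$.
Lemma~\ref{lem:marked} now shows
\[
 J_j+\sum_{i\ge j}\mu_i^2\,\#\M_i\le c\,\mu_j^{2/n}.
\]
Let $\mu=\min_{i\le k}\mu_i$, so that $0<\mu\le c$. The steps $i\le k$ with
$2^l\mu\le\mu_i<2^{l+1}\mu$ mark at most $c\,(2^l\mu)^{2/n-2}$ elements
together, as we see by taking the first of them as $j$. Summation over $l\ge0$
and \eqref{closure} give $N_k\le c\,\mu^{2/n-2}$. Since
$J_k\le c\,\mu^{2/n}$, the upper bound follows.
\end{proof}

For $n=2$ and $n=3$, part (ii) gives the observed rates $N^{-1/2}$ and
$N^{-1/4}$. The fully discrete scheme \cite[(4.11)]{LLSY} minimizes a smaller
functional than \eqref{discrete}. On the meshes $\T_k$, its squared tracking
error is therefore bounded by $J_k$ as well.

\subsection{Total variation with an almost sharp constant}
\label{sec:sharp}

If $F$ is not injective, the constant in front of the total variation matters.
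It can be brought close to one by lowering $\varrho$ in small steps,
independently of the mesh refinement. In this subsection we assume
\[
 a>n/2-1,\qquad q=1,\qquad Z=\{0\},\qquad m=1+a .
\]
The exponent $m$ only enters the analysis, through $w_\tau$, $o_\tau$ and
$\Lambda$.

Let $\varepsilon>0$ and $\varrho_0=1$. In step $k$ we solve \eqref{discrete}
on $\widehat\T_k$ and compute
\[
 \xi_{k,\tau}=\min_{\pi\in P_d}\|g_k-\pi\|_{L^n(\tau)}
 =\frac{o_\tau(r_k)}{\sqrt{w_\tau}},\qquad
 \mu_k=\max\Big\{\|\varrho_k\nabla u_k\|_{L^\infty(\Omega)},\
 \max_{\tau\in\T_k}\frac{\xi_{k,\tau}}\varepsilon\Big\}.
\]
We obtain $\varrho_{k+1}$ by dividing $\varrho_k$ by $1+\varepsilon$ on the set
\[
 A_k=\{x\in\Omega:|\varrho_k\nabla u_k|\ge\mu_k/(1+\varepsilon)\},
\]
which is a union of elements of $\widehat\T_k$. We obtain $\T_{k+1}$ by
bisecting the elements of
$\M_k=\{\tau\in\T_k:\xi_{k,\tau}\ge\varepsilon\mu_k/2\}$ once, with completion.
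Now $W_k$ stands for $\int_\Omega\varrho_k^{-1}\,dx$.
Lemmas~\ref{lem:mono}, \ref{lem:local}, \ref{lem:rm} and \ref{lem:count} remain
valid with the same proofs. In this subsection $c$ is independent of
$\varepsilon$ and $b$.

We need an approximation that hardly increases the total variation. It uses a
shifted mollification of the kind studied in \cite{EG}.

\begin{lemma}\label{lem:interp}
For each sufficiently small $\varepsilon>0$ there is $b(\varepsilon)\ge b_0$
with the following property. For $b=b(\varepsilon)$, every mesh $\T$ and every
$v\in C_0^\infty(\Omega)$, there is a piecewise linear function
$v_h\in H^1_0(\Omega)$ on $\widehat\T$ with
\[
 |v_h|_1\le(1+c\varepsilon)\,|v|_1,\qquad
 \sum_{\tau\in\T}h_\tau^{-1}\|v-v_h\|_{L^1(\tau)}\le c\,\varepsilon\,|v|_1 .
\]
\end{lemma}

\begin{proof}
Since $\Omega$ is Lipschitz, there are a smooth vector field $f$ and $c_0>0$
such that $x+\lambda(f(x)+z)\notin\Omega$ for $x\in\partial\Omega$,
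$0\le\lambda\le c_0$ and $|z|\le c_0$. Let $H$ be the continuous piecewise
linear function on $\T$ whose value at a vertex is the largest size of the
adjacent elements. Then $H$ is equivalent to $h_\tau$ on $\tau$, and it is
Lipschitz on $\overline\Omega$, uniformly in $\T$. We extend $v$ by zero, take
a mollifier $\psi\ge0$ supported in $|z|\le c_0$, and put
\[
 \widetilde v(x)=\int\psi(z)\,v\big(x+\varepsilon H(x)(f(x)+z)\big)\,dz .
\]
This function is continuous and vanishes on $\partial\Omega$. For
$0\le\lambda\le1$, the maps $x\mapsto x+\lambda\varepsilon H(x)(f(x)+z)$ differ
from the identity by maps with Lipschitz constant $c\varepsilon$. The chain
rule, integration along the segments, and a change of variables give
\[
 |\widetilde v|_1\le(1+c\varepsilon)|v|_1,\qquad
 \|H^{-1}(v-\widetilde v)\|_{L^1(\Omega)}\le c\,\varepsilon\,|v|_1 .
\]
For $x\in\tau$ we can write $\widetilde v(x)=\int K(x,x')\,v(x')\,dx'$ with
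\[
 K(x,x')=(\varepsilon H(x))^{-n}\,
 \psi\Big(\frac{x'-x}{\varepsilon H(x)}-f(x)\Big).
\]
The kernel has integral one in $x'$, and it satisfies
$|D_x^2K|\le c_\varepsilon h_\tau^{-n-2}$. It is supported in the convex set
$U_\tau=\{x':\dist(x',\tau)\le c\,\varepsilon h_\tau\}$. Subtracting the mean
of $v$ and using Poincar\'e's inequality on $U_\tau$, we get
\[
 \|D^2\widetilde v\|_{L^\infty(\tau)}\le
 c_\varepsilon h_\tau^{-n-1}\|\nabla v\|_{L^1(U_\tau)} .
\]
Hence the nodal interpolant $v_h$ of $\widetilde v$ on $\widehat\T$ satisfies
\[
 h_\tau^{-1}\|\widetilde v-v_h\|_{L^1(\tau)}
 +\|\nabla(\widetilde v-v_h)\|_{L^1(\tau)}
 \le c_\varepsilon2^{-b/n}\|\nabla v\|_{L^1(U_\tau)} .
\]
Since $H$ is Lipschitz and $\varepsilon$ is small, intersecting sets $U_\tau$
belong to elements of comparable size. So they have bounded overlap, and it
suffices to choose $b$ with $c_\varepsilon2^{-b/n}\le\varepsilon$.
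\end{proof}

\begin{theorem}\label{thm:sharp}
Assume \eqref{smooth} with $a>n/2-1$. Let $\varepsilon$ be sufficiently small
and $b=b(\varepsilon)$. For all $v\in BV(\Omega)$ and all $k$ with
$W_k>|\Omega|$,
\begin{equation}\label{sharp}
 \|Fu_k-y\|_Y^2+\frac{|u_k|_1^2}{W_k}\le J_k\le
 \Big(\|Fv-y\|_Y+\frac{(1+c\varepsilon)\,|v|_1}{\sqrt{W_k-|\Omega|}}\Big)^2 .
\end{equation}
Let $|u^\dagger|_1\le R$ and $\|Fu^\dagger-y\|_Y\le\delta$, where
$0<\delta\le R$. Then the rule \eqref{stop} stops the scheme, with
$\|Fu_k-y\|_Y\le\kappa\delta$ and
\[
 |u_k|_1\le(1+c\varepsilon)\frac{\kappa}{\kappa-1}\,R+c\,\kappa\delta,\qquad
 \#\widehat\T_k\le c_{\varepsilon,\kappa}
 \Big(\frac R\delta\Big)^{n/(1+a)}\log^3\frac{2R}\delta .
\]
\end{theorem}

\begin{proof}
Let $\pi_\tau$ realize $\xi_{i,\tau}$. Lemma~\ref{lem:local} with
$\phi=\varrho_i\nabla u_i$ gives $\|g_i\|_{L^n(\tau)}\le c\,\mu_i$, and hence
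$\|\pi_\tau\|_{L^\infty(\tau)}\le c\,\mu_i/h_\tau$. For
$v\in C_0^\infty(\Omega)$ take $v_h$ from Lemma~\ref{lem:interp}. The Sobolev
inequality on $\tau$ gives $\sum_\tau\|v-v_h\|_{L^{n'}(\tau)}\le c\,|v|_1$.
Therefore, by \eqref{euler},
\begin{align*}
 \langle g_i,v\rangle_{L^2(\Omega)}
 &=\langle\varrho_i\nabla u_i,\nabla v_h\rangle_{L^2(\Omega)}
 +\sum_{\tau\in\T_i}\langle\pi_\tau+(g_i-\pi_\tau),v-v_h\rangle_{L^2(\tau)}\\
 &\le(1+c\varepsilon)\,\mu_i\,|v|_1 .
\end{align*}
By approximation this holds for all $v\in BV(\Omega)$. Now let
$\delta\ge\|Fv-y\|_Y$, $R\ge|v|_1$ and $E_i=\sqrt{J_i}-\delta$. From
\eqref{split} we obtain
\begin{equation}\label{relB}
 \sqrt{J_i}\,E_i\le(1+c\varepsilon)\,\mu_i\,R .
\end{equation}
On $A_i$ we have $\varrho_{i+1}^{-1}-\varrho_i^{-1}=\varepsilon/\varrho_i$, so
\eqref{mono} gives
\[
 J_i-J_{i+1}\ge\frac{\varepsilon}{1+\varepsilon}
 \int_{A_i}\frac{|\varrho_i\nabla u_i|^2}{\varrho_i}\,dx
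 \ge(1+\varepsilon)^{-3}\mu_i^2\,(W_{i+1}-W_i).
\]
Suppose that $E_k>0$. For $i<k$ we have $J_{i+1}/J_i\ge E_{i+1}^2/E_i^2$, and
with \eqref{relB} we find
\[
 W_{i+1}-W_i\le(1+c\varepsilon)R^2\,\frac{1-J_{i+1}/J_i}{E_i^2}
 \le(1+c\varepsilon)R^2\big(E_{i+1}^{-2}-E_i^{-2}\big).
\]
Summation yields
\begin{equation}\label{Wbound}
 W_k\le|\Omega|+(1+c\varepsilon)\,R^2E_k^{-2}.
\end{equation}
Together with \eqref{holder} this proves \eqref{sharp}.

We now take $v=u^\dagger$ and consider a step $j$ in which the scheme has not
stopped. Then $E_i>(\kappa-1)\delta$ for all $i\le j$. For $\tau\in\M_i$, the
estimates \eqref{relB} and \eqref{oscsum} give
\[
 c^{-1}\varepsilon\sqrt{J_i}\,E_i/R\le\xi_{i,\tau}
 \le c\,h_\tau^{1+a-n/2}\sqrt{J_i}.
\]
The two inequalities together bound the generation of $\tau$ by
$L=c_{\varepsilon,\kappa}\log(2R/\delta)$. The first one also means
$w_\tau\le c\,\varepsilon^{-2}R^2\,o_\tau(r_i)^2/(J_iE_i^2)$.
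Lemmas~\ref{lem:rm} and \ref{lem:count} and the estimate \eqref{closure} give
\[
 \sum_{\tau\in\T_{j+1}}w_\tau\le
 c_{\varepsilon,\kappa}\,(R/\delta)^2\log^3(2R/\delta).
\]
As in \eqref{NW}, $N_{j+1}$ is at most a constant times the left-hand side
raised to the power $n/(2+2a)<1$. This is the asserted bound for the mesh.

If the scheme never stopped, the mesh would eventually be fixed. From then on,
$A_i$ would contain an element in every step. Since $\varrho_i\le1$, the number
$W_i$ would increase by a fixed amount each time, in contradiction to
\eqref{Wbound}. Let $k$ be the stopping index. For $k\ge1$ we use
$W_k\le(1+\varepsilon)W_{k-1}$ and \eqref{Wbound} to get
\[
 |u_k|_1\le\sqrt{W_kJ_k}\le(1+c\varepsilon)
 \Big(|\Omega|^{1/2}\kappa\delta+R\,\frac{\sqrt{J_{k-1}}}{E_{k-1}}\Big),
\]
and the last quotient is less than $\kappa/(\kappa-1)$. For $k=0$ we have
$|u_0|_1\le|\Omega|^{1/2}\kappa\delta$.
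\end{proof}

Let $u^\dagger\ne0$ have minimal total variation among the solutions of
$Fu=Fu^\dagger$. As $\delta\to0$, the computed functions stay bounded in
$BV(\Omega)$. By weak continuity of $F$ on $L^{n'}(\Omega)$ and lower
semicontinuity, each $L^1$ accumulation point solves the equation. Its total
variation exceeds the minimum by at most the factor
$(1+c\varepsilon)\kappa/(\kappa-1)$, which is close to one for small
$\varepsilon$ and large $\kappa$.

\subsection{Convergence rates for inverse problems}

To estimate the reconstruction error we need the converse of \eqref{smooth},
\begin{equation}\label{lower}
 \langle v,\varphi\rangle_{L^2(\Omega)}\le
 c\,\|Fv\|_Y\,\|\varphi\|_{H^a(\mathbb R^n)}\quad
 \mbox{for all }v\in L^2(\Omega),\ \varphi\in C_0^\infty(\Omega).
\end{equation}
Both conditions hold for the Radon transform with $a=(n-1)/2$, see
\cite[Theorem~II.5.1]{Nat}. They hold with $a=2$ for the solution operator of
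the Poisson equation on a convex domain, i.e., for source identification.

The \emph{worst-case error} of a reconstruction method is the supremum of its
error over all $u^\dagger$ and $y$ with $|u^\dagger|_1\le R$ and
$\|Fu^\dagger-y\|_Y\le\delta$. The following theorem compares our schemes with
all other methods. The interpolation inequality behind (i) is known in a
sharper form \cite{CDDD}, and (iii) is a deterministic version of a familiar
effect \cite{Don}. We include short proofs.

\begin{theorem}\label{thm:rates}
Assume \eqref{smooth} and \eqref{lower} with $a>n/2-1$. Let $0<\delta\le R$ and
$1\le p<p_a:=(2a+2)/(2a+1)$. The constants below depend also on $p$, on
$\kappa$, and on the constant in \eqref{lower}.

\textup{(i)} The final iterates of Theorem~\ref{thm:disc} with $q=1$, and of
Theorem~\ref{thm:sharp}, satisfy
\[
 \|u_k-u^\dagger\|_{L^p(\Omega)}\le c\,R\,(\delta/R)^{1/(1+a)} .
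\]

\textup{(ii)} Every method has a worst-case $L^1$ error of at least
$c\,R\,(\delta/R)^{1/(1+a)}$. If it returns piecewise linear functions on
bisection meshes with at most $N$ elements, this error is also at least
$c\,R\,N^{-1/n}$.

\textup{(iii)} If $p>1$, every linear method has a worst-case $L^p$ error of at
least $c\,R\,(\delta/R)^{\chi/(\chi+a)}$, where $\chi=1-n/p'\in(0,1)$.
\end{theorem}

\begin{proof}
(i) The error $v=u_k-u^\dagger$, extended by zero, satisfies $|v|_1\le c\,R$
and $\|Fv\|_Y\le c\,\delta$. By density, \eqref{lower} applies to it. For
$0<h\le1$, let $v^h$ be the mollification of $v$ with radius $h$ where
$x\in\Omega$ and $\dist(x,\partial\Omega)>2h$, and zero elsewhere. Duality and
\eqref{lower} give $\|v^h\|_{L^2}\le c\,\delta h^{-a}$. A translation by a
length $h$ changes $v$ by at most $c\,hR$ in $L^1$. This bounds the
mollification error, and also the norm of $v$ in the boundary strip, since
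$\Omega$ is Lipschitz. So $\|v-v^h\|_{L^1}\le c\,hR$, and
\[
 |\{|v|>\lambda\}|\le
 c\,\big(hR\,\lambda^{-1}+\delta^2h^{-2a}\lambda^{-2}\big).
\]
Put $h_0=(\delta/R)^{1/(1+a)}$. For $\lambda=xRh_0$ with $x\ge1$, the choice
$h=h_0\,x^{-1/(2a+1)}$ gives the bound $c\,x^{-p_a}$. Integration over $\lambda$
proves (i).

(ii) Take $0\ne\psi\in C_0^\infty((0,1)^n)$ orthogonal to $P_d$. For $h\le h_*$,
with $h_*$ depending on $\Omega$, the domain contains at least $c\,h^{-n}$
cubes of a grid of width $h$. Let $\psi_i$ be the dilated translates of $\psi$
on these cubes, and let $v_\beta=\sum_i\beta_i\psi_i$ with signs $\beta_i$. The
vanishing moments, the Bramble--Hilbert lemma and \eqref{smooth} give
\[
 \|Fv_\beta\|_Y\le c\,h^a,\qquad\mbox{while}\qquad
 |v_\beta|_1\le c/h,\qquad\|v_\beta\|_{L^1}\ge c .
\]
For $h=h_*h_0$ and a small constant $c$, both functions
$u^\dagger=\pm c\,Rh\,v_\beta$ are admissible with $y=0$. This proves the first
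bound.

For the second, take $h=c_1N^{-1/n}$ and $u^\dagger=c\,Rh\,v_\beta$. The faces
of a mesh with at most $N$ elements meet at most
\[
 c\sum_\tau\big(1+(h_\tau/h)^{n-1}\big)\le c\,\big(N+N^{1/n}h^{1-n}\big)
\]
cubes. For small $c_1$ this is at most half of them. On each of the others the
reconstruction is affine, and the $L^1$ distance of $\psi_i$ to the affine
functions is at least $c\,h^n$. So the error is at least $c\,Rh$.

(iii) Let $G:Y\to L^p(\Omega)$ be linear with worst-case error $e$. The choice
$u^\dagger=0$ shows $\|G\|\le e/\delta$. The choice
$u^\dagger=c\,Rh^{1-n}\psi_i$ with exact data shows
$\|GF\psi_i-\psi_i\|_{L^p}\le c\,e\,h^{n-1}/R$. If $e\le c_2Rh^\chi$ with a
small $c_2$, it follows that $\langle GF\psi_i,\psi_i\rangle\ge c\,h^n$ for all
$i$. Averaging over the signs, we find $\beta$ with
\[
 c\le\langle GFv_\beta,v_\beta\rangle\le c'\,\|G\|\,h^a .
\]
Hence $e\ge c\min\{Rh^\chi,\delta h^{-a}\}$, and we take
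$h=h_*(\delta/R)^{1/(\chi+a)}$. Finally, $0<n/p'<n/(2a+2)<1$ gives
$\chi\in(0,1)$.
\end{proof}

By (ii), the error in (i) is order optimal, and it cannot be reached with fewer
than $c\,(R/\delta)^{n/(1+a)}$ elements. Theorem~\ref{thm:sharp} attains this
number up to the logarithm. Theorem~\ref{thm:disc} attains it up to an
arbitrarily small loss in the exponent. Since $\chi/(\chi+a)<1/(1+a)$, part
(iii) shows that for $1<p<p_a$ every parameter $\varrho(x)$ fixed in advance,
constant or not, loses a power of $\delta$.

\section{Conclusion and outlook}
\label{sec:concl}

A quadratic penalty with a mesh-dependent parameter becomes a nonlinear
regularization method once the mesh is chosen adaptively. For smoothing
observation operators and the exponents of Theorem~\ref{thm:main}, the iterates
follow the regularization path of a $W^{1,q}$ or total variation functional up
to a constant, and a mean value of $\varrho$ plays the role of the parameter.
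For mildly ill-posed problems with $a>n/2-1$ this gives order optimal
reconstructions of functions of bounded variation, from linear systems only,
on meshes of almost minimal size in the worst case.

Several points are not settled here. We have assumed that $F$ is applied
exactly, and we have no sharp bound for the number of linear systems to be
solved. We do not know whether the logarithm in Theorem~\ref{thm:sharp} is
necessary. The identity \eqref{mono} relies on conformity, so our proofs do not
apply when the marking uses the fully discrete saddle point system of
\cite{LLSY}. Nonlinear operators and pointwise constraints are natural next
steps.

\end{document}
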